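# Minimax Rates of Efficient Global Optimization and the Suboptimality of Gaussian Process Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

With noiseless observations, expected improvement and capped Gaussian process Thompson sampling (GP-CTS) converge at the rate of the Kolmogorov width of the kernel. This rate is minimax-optimal for isotropic Matérn kernels. We show that it is not optimal in general, and we determine the optimal rate for two large families of kernels. For additive Matérn kernels with $L$ components, reaching simple regret $\varepsilon$ takes $\varepsilon^{-1/\nu}+L\varepsilon^{-2/(2\nu+1)}$ evaluations up to logarithmic factors, whereas deterministic algorithms need order $L\varepsilon^{-1/\nu}$. Thompson sampling misses this polynomial gain: if the components share a variable and $L$ is at most a small power of the budget $N$, then both GP-TS and GP-CTS obey the deterministic lower bound, whichever point they recommend. Finally, for every stationary kernel with a regular spectral density, we identify the minimax regret up to constants. It is the height of the tallest function in the RKHS ball whose support has volume $1/N$.

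## 1 Introduction

An expensive simulator can be run only $N$ times, and each run returns the exact value of an unknown objective. The standard theory places the objective in a ball of a reproducing kernel Hilbert space (RKHS) and asks how fast the simple regret can decay [3].

Recent work ties the performance of Gaussian process (GP) algorithms to the Kolmogorov width of the kernel. Vazquez and Petit [2] proved that expected improvement (EI) converges at this rate. Wang, Zheng, Wang and Ng [1] proved the same for Thompson sampling (GP-TS) up to a factor $\sqrt{\log N}$. They traced that factor to Gaussian overshoot over a plateau and removed it with the capped algorithm GP-CTS. For isotropic Matérn kernels, no algorithm does better [3].

The width, however, is a general barrier only for deterministic algorithms, and Thompson sampling is randomized. Moreover, computer experiments traditionally use product kernels [4], and high-dimensional Bayesian optimization relies on additive ones [5, 6]. This leads to our question: *Can randomized queries beat the Kolmogorov width for these kernels, and does Thompson sampling do so?*

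They can, and it does not. The width counts all the independent ways in which a peak can hide. A random evaluation tests many of these ways at once, and an objective of bounded norm can fail only a few of the tests. Thompson sampling pays for each way separately, because its posterior variance ignores the observed values.

Our contributions are the following.

1). **Minimax rate for additive kernels.** With $L$ components of smoothness $\nu$, the rate is $N^{-\nu}+(N/L)^{-\nu-1/2}$ up to logarithmic factors (Theorem 1). The width is polynomially larger, of order $(N/L)^{-\nu}$.

2). **Lower bounds for GP-TS and GP-CTS.** For product kernels, and for additive kernels with a shared variable, the worst-case regret of both algorithms is at least of the order of the width, for every $\nu>0$ (Theorem 2). Neither the cap nor a different recommendation rule repairs this loss.

3). **Exact minimax rate for stationary kernels.** We give a formula in terms of the spectral density, and one algorithm that attains it without knowing the kernel or the RKHS norm (Theorem 3).

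### 1.1 Related Work

**Convergence rates.** Table 1 compares our results with the rates given by the width. Deterministic optimization over a ball is equivalent to uniform approximation [7], whose rate for product kernels is due to Temlyakov [8]. Thompson sampling is also known to be suboptimal for instance-dependent cumulative regret in noisy linear bandits [9], which is a different criterion.

| Matérn kernel | Rate given by the width | GP-TS, GP-CTS | Minimax rate |
|---|---|---|---|
| Isotropic | $N^{-\nu/d}$ | attain it, GP-TS up to $\sqrt{\log N}$ [1] | $N^{-\nu/d}$ [3] |
| Additive, shared variable | $\widetilde\Theta((N/L)^{-\nu})$ | no better (Theorem 2) | $\widetilde\Theta(N^{-\nu}+(N/L)^{-\nu-1/2})$ |
| Product | $N^{-\nu}(\log N)^{(d-1)(\nu+1/2)}$ | no better (Theorem 2) | $N^{-\nu}(\log N)^{(d-1)(1/2-\nu)_+}$ |

*Table 1: Worst-case expected simple regret. Theorem 2 assumes $L\le N^\gamma$ for a small $\gamma>0$.*

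**The power of randomization.** Randomization improves uniform approximation when arbitrary linear measurements are allowed [10, 11], and on Hilbert balls it improves the exponent by at most $1/2$ [12]. Krieg [13] constructs convex symmetric classes on which it gives a large gain in optimization. We use only function values and standard kernels.

**Techniques.** We build on Smolyak's sparse grids and on hierarchical sampling expansions [8, 14]. Section 3 uses the sketches of [15, 16] and the adaptive sensing argument of [17]. Locating energy by random sampling and then reallocating the budget is an idea of Heinrich [18]. The plateau in Section 4 comes from [1], although we use it differently.

## 2 Background

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous kernel with $k(x,x)=1$, RKHS $\mathcal H_k$ and norm $\|\cdot\|$. An algorithm makes $N$ exact evaluations, adaptively and possibly at random, and recommends $\hat x\in\mathcal X$. Define
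$$
r_N=\max_{\mathcal X}f-f(\hat x),\qquad \mathfrak r_N(k)=\inf_{\text{algorithms}}\ \sup_{\|f\|\le B}\mathbb E_f[r_N].
$$
Our lower bounds allow any $\hat x$. Our algorithms build a piecewise polynomial $\tilde f$ and spend their last evaluation on a maximizer of its upper semicontinuous envelope. Their best-query regret is therefore at most $2\|f-\tilde f\|_\infty$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$, $L$ or $f$.

### 2.1 GP Posterior and Thompson Sampling

Let $\mu_n$, $c_n$ and $s_n$ be the posterior mean, covariance and standard deviation after the queries $x_1,\dots,x_n$, and let $\mathcal F_n$ be the history. Recall that
$$
s_n(x)=\sup\{u(x):\|u\|\le1,\ u(x_1)=\dots=u(x_n)=0\},\qquad |f-\mu_n|\le\|f\|s_n. \tag{1}
$$
Fix $v>0$ and $\overline B\ge B$. In round $n$, draw $Z_n\sim\mathcal{GP}(0,c_{n-1})$. GP-TS queries a maximizer over $\mathcal X$ of $G_n=\mu_{n-1}+vZ_n$. GP-CTS queries a maximizer of $H_n=\min\{G_n,\mu_{n-1}+\overline Bs_{n-1}\}$. Ties are broken by a fixed measurable rule.

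For $\mathcal Y\subseteq\mathcal X$, the Kolmogorov width is
$$
w_m(\mathcal Y)=\inf_{\dim V\le m}\ \sup_{x\in\mathcal Y}\operatorname{dist}(k(x,\cdot),V).
$$
It is at most $\varepsilon$ if a linear rule based on $m$ continuous functionals approximates the unit ball within $\varepsilon$ on $\mathcal Y$.

**Lemma 1 (Innovation count [1, 2]).** *Let $A\ge1$, and suppose that $w_m(\mathcal Y)\le Am^{-\nu}$ for $1\le m\le n$. For every query sequence and $\theta>0$,*
$$
\#\{i\le n:x_i\in\mathcal Y,\ s_{i-1}(x_i)\ge\theta\}\le C_\nu(A/\theta)^{1/\nu}.
$$

This is Lemma 1 of [1], whose proof uses only the counted points and widths of order below $n$.

**Lemma 2 (Conditional lower tail).** *If adapted indicators $O_1,\dots,O_n$ have conditional means $p_1,\dots,p_n$, then $\mathbb P(\sum p_i\ge a,\ \sum O_i\le a/2)\le e^{-a/8}$ for every $a>0$.*

This follows from Markov's inequality for the supermartingale $2^{-\sum O_i}e^{\sum p_i/2}$.

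### 2.2 Additive and Product Kernels

Let $\kappa$ be a stationary kernel on $\mathbb R$ with unit variance and spectral density comparable to $(1+|\omega|)^{-2\nu-1}$. Examples are the Matérn-$\nu$ kernel and, for $\nu<1$, the kernel $\exp(-|t-t'|^{2\nu})$ of [4]. For $q\ge0$, $L\ge1$ and $x=(t,y)\in[0,1]^q\times[0,1]^L$, put
$$
k_{q,L}(x,x')=\prod_{i=1}^q\kappa(t_i,t_i')\cdot\frac1L\sum_{l=1}^L\kappa(y_l,y_l').
$$
This kernel has $L$ components that share $q$ variables. The case $q=0$ is the usual additive kernel, and $L=1$ is the product kernel. Constants may depend on $q$ and $\kappa$.

Write $\mathcal H$ for the RKHS of $k_{q,1}$. The RKHS of $k_{q,L}$ consists of the functions
$$
f(t,y)=L^{-1/2}\sum_lg_l(t,y_l),\qquad \|f\|^2=\min\sum_l\|g_l\|_{\mathcal H}^2, \tag{2}
$$
and the minimizing $(g_l)$ depends linearly on $f$.

### 2.3 Regularity Assumptions

Let $k$ be stationary with spectral density $\rho>0$. A *shape* is a vector $j\in\mathbb N_0^d$, and $|j|=\sum_ij_i$. For a set $J$ of shapes, let $\operatorname{vol}J=\sum_{j\in J}2^{-|j|}$. Define
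$$
\sigma_j^2=2^{|j|}\rho(2^{j_1},\dots,2^{j_d}),\qquad \varphi(V)^2=\sup\Big\{\sum_{j\in J}\sigma_j^2:\operatorname{vol}J\le V\Big\}.
$$

**Assumption 1.** There is $b>0$ such that $\rho(\omega)\le4^b\rho(\omega')$ whenever $(1+|\omega_i|)/(1+|\omega_i'|)\in[1/2,2]$ for all $i$.

**Assumption 2.** There is $a>0$ such that $\varphi(tV)\le Ct^a\varphi(V)$ for $0<t,V\le1$.

We call $k$ *regular* if both assumptions hold. Shifting $J$ by a unit vector halves its volume, so Assumption 1 gives
$$
\varphi(tV)\le Ct^b\varphi(V)\qquad(t\ge1). \tag{3}
$$

**Proposition 1.** *The isotropic Matérn kernel is regular, with $\varphi(V)\asymp V^{\nu/d}$ for $V\le1$. The product kernel $k_{d-1,1}$ is regular, with $\varphi(V)\asymp V^\nu\log(e/V)^{(d-1)(1/2-\nu)_+}$.*

### 2.4 Dyadic Expansions

Let $k$ be regular, and fix a power of two $p\ge2$ with $p>2b$. The *nodes* of a dyadic interval are the midpoints of its $p$ equal parts. Nodes of level $j$ are odd multiples of $2^{-j}/(2p)$, so different levels share no node.

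Let $P_j$ interpolate at these nodes, on every interval of level $j$, by a polynomial of degree less than $p$. Put $P_{-1}=0$ and, for a shape $j$, let $\Delta_j=\bigotimes_i(P_{j_i}-P_{j_i-1})$. A dyadic box $R$ with sides $2^{-j_i}$ has shape $j(R)=j$. Its piece $f_R=\mathbf 1_R\Delta_jf$ is a polynomial on $R$, computable from at most $(2p)^d$ values of $f$. Set
$$
S_j^2=\sum_{h\in\mathbb N_0^d}2^{-p|(j-h)_+|}\sigma_h^2,\qquad a_R=\frac{\|f_R\|_\infty}{S_{j(R)}},\qquad E_n^2=\sum_{|j|>n}S_j^2.
$$

**Lemma 3 (Coefficient bounds).** *(i) $\sum_Ra_R^2\le C\|f\|^2$. (ii) Every set $J$ of shapes satisfies $\sum_{j\in J}\sum_{j'\ge j}S_{j'}^2\le C\varphi(\operatorname{vol}J)^2$.*

Each point lies in one box of each shape. Hence, for every family $\mathcal R$ of boxes,
$$
\sum_{R\in\mathcal R,\ |j(R)|>n}|f_R(x)|\le E_n\Big(\sum_{R\in\mathcal R}a_R^2\Big)^{1/2},\qquad E_n\le C\varphi\big(2^{-n}(n+1)^{d-1}\big). \tag{4}
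$$
In particular, $f=\sum_Rf_R$ uniformly. For $\mathcal H$ we also take $p>2\nu$, and then
$$
S_j\asymp\sigma_j\asymp2^{-\nu|j|},\qquad E_n\asymp2^{-\nu n}(n+1)^{q/2}. \tag{5}
$$

For lower bounds we use a compactly supported orthonormal wavelet $\psi\in C^K$ with $K\ge b+2$ vanishing moments [19]. Write $\psi_{j,h}(x)=\prod_i\psi(2^{j_i}x_i-h_i)$ for $h\in\mathbb Z^d$.

**Lemma 4 (Wavelet sums).** *For finitely many coefficients $c_{j,h}$ and arbitrary shifts $z_j\in\mathbb R^d$,*
$$
\Big\|\sum_{j,h}c_{j,h}\psi_{j,h}(\cdot-z_j)\Big\|^2\le C\sum_{j,h}c_{j,h}^2/\sigma_j^2.
$$

Proposition 1 and Lemmas 3 and 4 are proved in Appendix A.

## 3 Simple Regret Bounds for Additive Kernels

### 3.1 A Key Lemma

One evaluation of an additive function involves all its components. Sums of coefficients from different components therefore cost no more than single coefficients. The next lemma exploits this.

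**Lemma 5 (Pooled measurements).** *Let $c_{l,T,I}$ be real numbers indexed by $l\le L$, by $I\le m$ and by $T$ in a finite set, with at most $M$ pairs $(T,I)$. Suppose that every sum $\sum_{l\in A}c_{l,T,I_l}$ with $A\subseteq\{1,\dots,L\}$ can be measured at unit cost. Then, at cost $O(M\log(2LM/\delta))$, all the numbers can be estimated within $C\|c\|_2/\sqrt M$ with probability at least $1-\delta$.*

*Proof.* Put $e_T=\sum_{l,I}c_{l,T,I}^2$. A *pass* for $T$ draws, independently for each $l$, a random sign $\epsilon_l$ and a random bijection from the indices $I$ to $m$ buckets. It then measures the signed sum in each bucket, at total cost $2m$. A pass has two properties.

- The bucket containing $(l,I)$, multiplied by $\epsilon_l$, has mean $c_{l,T,I}$ and variance at most $e_T/m$.
- Given the bijections, the sum of the squared buckets is a positive semidefinite quadratic form in the signs with trace $e_T$. It thus has mean $e_T$ and variance at most $2e_T^2$.

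All medians below are taken over $O(\log(2LM/\delta))$ independent repetitions. First, a median of means of 32 passes gives $\tilde e_T\in[e_T/2,3e_T/2]$ for all $T$, with probability at least $1-\delta/2$.

Next, average $1+\lfloor M\tilde e_T/(m\sum_{T'}\tilde e_{T'})\rfloor$ fresh passes for each $T$, reading $0/0$ as $0$. This costs at most $4M$ and estimates each number with variance at most $3\|c\|_2^2/M$. Chebyshev's inequality, a median and a union bound finish the proof. ∎

### 3.2 The Minimax Rate

**Theorem 1 (Additive kernels).** *For all $q\ge0$, $\nu>0$ and $N\ge L\ge1$,*
$$
cB\Big[N^{-\nu}+\frac{(N/L)^{-\nu-1/2}}{\log(eN/L)^{\nu}}\Big]\le\mathfrak r_N(k_{q,L})\le CB\log(eN)^C\big[N^{-\nu}+(N/L)^{-\nu-1/2}\big].
$$

*Proof.* The lower bound is proved in Appendix B. For the upper bound, take $B=1$ and $M=\lfloor N/(C_0\log(eN)^{q+2})\rfloor$ with $C_0$ large. If $M<L$, the claim follows from $r_N\le2$. Otherwise write
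$$
f(t,y)=h_0(t)+\sum_lh_l(t,y_l),\qquad h_0(t)=f(t,0),\quad h_l(t,z)=f(t,z\mathbf e_l)-f(t,0).
$$
Constant functions lie in the RKHS of $\kappa$ on $[0,1]$, so (2) gives $\|h_0\|_{\mathcal H}\le C$ and $\sum_l\|h_l\|_{\mathcal H}^2\le C/L$. We expand each of these functions as in Section 2.4.

*Coarse and fine shapes.* Compute the pieces of $h_0$ with $2^{|j|}\le M$, and those of each $h_l$ with $2^{|j|}\le M/L$. This costs $O(M\log(eN)^q)$ evaluations. Discard all pieces with $2^{|j|}>M$. Since $\sum_l\|h_l\|_{\mathcal H}\le C$, (4) and (5) bound the resulting error by $CM^{-\nu}\log(eN)^{q/2}$.

*Intermediate shapes.* Fix $j$ with $M/L<2^{|j|}\le M$, and write its boxes as $T\times I$, where $I$ is the last side. Fix also a node position within the box, and whether $I$ is a left or a right child. There are $O(1)$ such choices. Let $c_{l,T,I}$ be the value of $(h_l)_{T\times I}$ at that node. Then
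$$
c_{l,T,I}=\sum_r\lambda_rh_l(t_r,z_r(I)),
$$
where the sum has $O(1)$ terms and $\lambda_r,t_r$ depend on neither $l$ nor $I$.

Evaluate $f(t_r,y)-f(t_r,0)$ with $y_l=z_r(I_l)$ for $l\in A$ and $y_l=0$ otherwise. This measures $\sum_{l\in A}c_{l,T,I_l}$ with $O(1)$ evaluations. Lemma 3 gives $\|c\|_2\le C2^{-\nu|j|}L^{-1/2}$. Apply Lemma 5 with $\delta=(2N)^{-\nu}$ and add the errors of the $L$ components. The uniform error for this shape is at most
$$
C2^{-\nu|j|}\sqrt{L/M}\le C(M/L)^{-\nu-1/2}.
$$
There are $O(\log(eN)^{q+1})$ shapes, so the total cost is below $N$. Summing the errors, and using $r_N\le2$ on the failure events, gives the bound. ∎

**Remark 1.** Once $N\ge L^{2\nu+1}$, the minimax regret for $L$ components equals that for one variable, up to logarithmic factors.

## 4 Simple Regret Lower Bounds of GP-TS and GP-CTS

In this section $k=k_{q,L}$, and constants may also depend on $B$, $\overline B$ and $v$. Put
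$$
W_n=(n/L)^{-\nu}\log(en/L)^{q(\nu+1/2)},\qquad \beta_n=\sqrt{L\log n}.
$$

### 4.1 Hard Objectives

Let $q\ge1$. Take a smooth function $g$ with values in $[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Define
$$
f_0(t,y)=-cB\,g(t_1)\Big(t_2+\dots+t_q+\frac1L\sum_ly_l\Big).
$$
By (2), $\|f_0\|\le B/2$ for a small $c$. The function is nonpositive. It vanishes on the *plateau* $\mathcal P=\{t_1\le1/3\}$ and on the *edge* where all coordinates except $t_1$ are zero.

Overshoot on the plateau will draw nearly all queries away from the strip $\mathcal T=\{t_1\ge2/3\}$. A peak that depends on $t_1$ alone can then be placed in $\mathcal T$ without being observed. Let $\mathcal Y$ be the tube around the edge in which all coordinates except $t_1$ are below $2^{-\ell}$, where $\ell=\lceil(\nu/2)\log_2N\rceil$.

### 4.2 Three Key Lemmas

The proofs are in Appendix C. The first lemma says that the tube is much simpler than the whole domain.

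**Lemma 6 (Counting queries).** *The following hold for every query sequence and $\theta>0$.*

*(i) If $L\le n^{1/4}$, at most $Cn(W_n/\theta)^{1/\nu}$ rounds $i\le n$ have $s_{i-1}(x_i)\ge\theta$.*

*(ii) There is $\gamma_0>0$ such that, for large $N$ and $L\le N^{\gamma_0}$, at most $C\theta^{-1/\nu}$ rounds $i\le N$ have $x_i\in\mathcal Y$ and $s_{i-1}(x_i)\ge\theta$.*

**Lemma 7 (Remaining uncertainty).** *Consider any $n\ge L$ queries.*

*(i) For $q\ge0$, $\max_{\mathcal X}s_n\ge cW_n$.*

*(ii) For $q\ge1$, large $n$ and $L\le n^{1/4}$, $\mathbb E[\max_{\mathcal P}Z_{n+1}\mid\mathcal F_n]\ge c\beta_nW_n$.*

**Lemma 8 (Overshoot forces uncertain queries).** *There is $c_0\in(0,1)$ with the following property. Run GP-TS or GP-CTS on $f_0$. For large $n$ and $L\le n^{1/4}$, with probability at least $1-n^{-c_0}$,*
$$
s_n(x_{n+1})\ge c\big(W_n+|f_0(x_{n+1})|/\beta_n\big). \tag{6}
$$

### 4.3 The Lower Bounds

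**Theorem 2 (Thompson sampling does not beat the width).** *Let $\nu>0$.*

*(i) For $q\ge0$ and $N\ge L$, every deterministic algorithm has $\sup_{\|f\|\le B}r_N\ge cW_N$.*

*(ii) Let $q\ge1$. There are $\gamma>0$ and $N_0$ such that, for $N\ge N_0$ and $L\le N^\gamma$, both GP-TS and GP-CTS satisfy*
$$
\sup_{\|f\|\le B}\mathbb E_f[r_N]\ge cW_N
$$
*under every recommendation rule.*

*Proof.* (i) Run the algorithm on the zero function. By (1) and Lemma 7(i), some $f$ in the ball vanishes at the $N$ queries and at $\hat x$ and has $\max f\ge cW_{N+1}\ge cW_N$. The algorithm behaves identically on $f$.

(ii) Take $\gamma\le\min\{\gamma_0,1/8\}$ and run the algorithm on $f_0$. Call round $n+1$ *exceptional* if $n<\sqrt N$ or if (6) fails. For $\sqrt N\le n<N$ we have $W_n\ge cW_N$ and $\beta_n\le\beta_N$. The queries in $\mathcal T$ fall into three groups.

- By Lemma 8, the expected number of exceptional rounds is at most $CN^{1-c_0/2}$.
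- By (6) and Lemma 6(ii), at most $CW_N^{-1/\nu}$ other queries lie in $\mathcal Y$.
- On $\mathcal T\setminus\mathcal Y$ we have $|f_0|\ge cN^{-\nu/2}/L$. By (6) and Lemma 6(i), at most $C\sqrt N\,L^{1+3/(2\nu)}(\log N)^C$ other queries lie there.

Now $W_N^{-1/\nu}\ge N^{1-\gamma}(\log N)^{-C}$. For small $\gamma$, the expected number of queries in $\mathcal T$ is therefore at most $m_0=CW_N^{-1/\nu}$.

Split $[2/3,1]$ into $m=\lceil2(m_0+1)\rceil$ equal intervals. For one of them, say $I$, the probability that a query or $\hat x$ has its coordinate $t_1$ in the interior of $I$ is at most $1/2$. Let $u(t_1)$ be a smooth bump supported in $I$ with height $cBm^{-\nu}$. Scaling and (2) give $\|u\|\le B/2$.

The objective $f=f_0+u$ lies in the ball. It reaches $cBm^{-\nu}$ on the edge and equals $f_0\le0$ when $t_1$ is outside the interior of $I$. With the same randomness, the runs on $f$ and $f_0$ agree until a query enters that interior. Hence, with probability at least $1/2$, we have $r_N\ge cBm^{-\nu}\ge cW_N$. ∎

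**Corollary 1 (Polynomial suboptimality).** *Let $q\ge1$ and $L=\lfloor N^\gamma\rfloor$, with $\gamma\le1/(2\nu+1)$ as in Theorem 2. The worst-case expected regrets of GP-TS and GP-CTS exceed the minimax regret by a factor of at least $N^{\gamma\nu}/(\log N)^C$.*

This follows by comparing Theorems 1 and 2. Here the dimension grows with the budget. The next section gives an unbounded gap for a fixed kernel.

## 5 Screening and Minimax-Optimal Rates for Stationary Kernels

Let $k$ be regular. The key fact is that a function of bounded norm cannot be tall unless it is noticeable on a set of large volume. We prove it in Appendix D.

**Lemma 9 (Tall functions are visible).** *Let $\mathcal R$ be any family of dyadic boxes, $u=\sum_{R\in\mathcal R}f_R$ and $e^2=\sum_{R\in\mathcal R}a_R^2$. For $\tau\ge0$ and $n\ge1$,*
$$
\|u\|_\infty\le Ce\big[\varphi(\operatorname{vol}\{|u|>\tau\})+E_n\big]+Cn^d\tau.
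$$

### 5.1 Algorithmic Details

Put $n=\lfloor\log_2N\rfloor$, $n_\pm=n\pm\lceil\sqrt n\rceil$ and $m=\lfloor n/(2d)\rfloor$, with $N$ large. A *slab* is a pair $s=(i,I)$ of a coordinate and a dyadic interval of level $m$.

Every box with $|j|>n_-$ has a first coordinate $i$ with $j_i>m$. Assign the box to the slab $(i,I)$ for which $I$ contains its $i$th side. Let $\mathcal R_s$ be the family assigned to $s$, and let $u_s=\sum_{R\in\mathcal R_s}f_R$. This function vanishes unless $x_i\in I$, in which case
$$
u_s(x)=P_m^{(1)}\cdots P_m^{(i-1)}\big(\mathrm{Id}-P_m^{(i)}\big)f(x)-\sum_{\substack{|j|\le n_-\\ j_1,\dots,j_{i-1}\le m<j_i}}\Delta_jf(x).
$$
Superscripts indicate the coordinate acted on. Once the pieces with $|j|\le n_-$ are known, all the values $u_s(x)$ at one point cost at most $2dp^d$ evaluations.

**Algorithm 1 (Screened sparse grid).**

1. Compute $f_R$ for all boxes with $|j(R)|\le n_-$.
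2. Draw $M=\lfloor N/(4dp^d)\rfloor$ independent uniform points. Score each slab by the largest value of $|u_s|$ at these points.
3. Refine the $\lceil2^{m/2}\rceil$ slabs with the highest scores: compute $f_R$ for all their boxes with $|j(R)|\le n_+$.
4. Let $\tilde f$ be the sum of the computed pieces, and query its maximizer.

Step 2 costs at most $N/2$. Steps 1 and 3 cost $O(2^{n_-}n^{d-1})$ and $O(2^{n_+-m/2}n^{d-1})$, both of which are $o(N)$. The algorithm does not use $B$, and it depends on $k$ only through the requirement $p>2b$.

### 5.2 Theoretical Analysis

**Theorem 3 (Stationary kernels).** *For every regular kernel and all large $N$,*
$$
cB\,\varphi(1/N)\le\mathfrak r_N(k)\le CB\,\varphi(1/N),
$$
*and Algorithm 1 attains the upper bound.*

*Proof.* By scaling, take $B=1$.

*Upper bound.* Put $\varepsilon=\varphi(1/N)$, $\tau=\varepsilon/n^d$ and $e_s^2=\sum_{R\in\mathcal R_s}a_R^2$. Then $\sum_se_s^2\le C$. By (3) and (4),
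$$
E_{n_+}\le C\varepsilon,\qquad \|u_s\|_\infty\le e_sE_{n_-}\le e_s2^{O(\sqrt n)}\varepsilon.
$$
Only $2^{O(\sqrt n)}\le2^{m/2}$ slabs can therefore have $\|u_s\|_\infty>\tau$, so every slab with score above $\tau$ is refined.

Let $V_s=\operatorname{vol}\{|u_s|>\tau\}$. Slab $s$ stays unrefined with probability at most $e^{-MV_s}$. Hence
$$
Y_s=(1+NV_s)^b\,\mathbf 1\{s\text{ is unrefined}\}
$$
satisfies $\mathbb EY_s^2\le C$.

A refined slab contributes an error of at most $e_sE_{n_+}\le C\varepsilon$. By Lemma 9 at level $n_+$ and (3), an unrefined slab contributes at most $C\varepsilon(1+e_sY_s)$. Each point lies in $d$ slabs, so
$$
\mathbb E\|f-\tilde f\|_\infty\le C\varepsilon\Big(1+\Big(\sum_se_s^2\,\mathbb EY_s^2\Big)^{1/2}\Big)\le C\varepsilon.
$$

*Lower bound.* We hide a peak, as in [3], but combine many shapes. Choose a finite $J$ with $\operatorname{vol}J\le c/N$ and $\Sigma^2:=\sum_{j\in J}\sigma_j^2\ge\varphi(c/N)^2/2$. Fix $t_0$ with $\psi(t_0)>0$ and put
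$$
u(x)=\frac{c'}{\Sigma}\sum_{j\in J}\sigma_j^2\prod_i\psi(2^{j_i}x_i+t_0).
$$
For small $c$ and $c'$, the support of $u$ has volume at most $1/(2N+2)$, and Lemma 4 puts every translate of $u$ in the unit ball. By (3), $u(0)\ge c''\varphi(1/N)$.

Let $f=u(\cdot-z)$ with $z$ uniform on $\mathcal X$. With probability at least $1/2$, $f$ vanishes at all $N+1$ points that the algorithm produces on the zero function. The run on $f$ is then the same, and its regret is at least $u(0)$. ∎

**Remark 2 (Meaning of $\varphi$).** The peak above and Lemma 9 with $\tau=0$ and $n\to\infty$ show that, for $V\le1$,
$$
\varphi(V)\asymp\sup\{\|u\|_\infty:\|u\|\le1,\ \operatorname{vol}\{u\ne0\}\le V\}.
$$

Proposition 1 and Theorems 2 and 3 give the following.

**Corollary 2 (Product kernels).** *For the product Matérn kernel in dimension $d\ge2$, the minimax regret is $\Theta(N^{-\nu}(\log N)^{(d-1)(1/2-\nu)_+})$. GP-TS, GP-CTS and all deterministic algorithms have worst-case regret $\Omega(N^{-\nu}(\log N)^{(d-1)(\nu+1/2)})$.*

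## 6 Conclusions

The minimax optimality of GP-CTS for isotropic Matérn kernels does not extend to product kernels or to additive kernels with a shared variable. There, random evaluations can beat the Kolmogorov width, while Gaussian posterior sampling cannot.

Our results concern rates, and we make no claim about small budgets. The constants grow with $q$ in Theorem 1 and with $d$ in Theorem 3. Theorem 1 leaves a logarithmic gap. Theorem 2(ii) treats the continuous implementations, has a small unspecified $\gamma$, and leaves the case $q=0$ open.

## Appendix A: Proofs for Section 2

### A.1 Proposition 1

Assumption 1 is immediate from the spectral densities. Assumption 2 follows from the formulas for $\varphi$, which we now prove.

In the isotropic case, $\sigma_j^2\asymp2^{|j|-(2\nu+d)\max_ij_i}$. The shapes with $\max_ij_i=r$ have total weight of order $2^{-2\nu r}$, as does the single shape $(r,\dots,r)$. A shape of volume at most $V$ has $r\ge d^{-1}\log_2(1/V)$. This gives both bounds.

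In the product case, $\sigma_j^2\asymp(2^{-|j|})^{2\nu}$. If $\nu\ge1/2$, the sum over $J$ is at most $C(\operatorname{vol}J)^{2\nu}$, and one shape attains this order. If $\nu<1/2$, choose $r$ such that the layer $\{|j|=r\}$ has volume at most $V$ and of order $V$. This layer gives $\varphi(V)^2\ge c2^{-2\nu r}(r+1)^{d-1}$. Conversely, the shapes with $|j|>r$ have total weight of this order, and those in $J$ with $|j|\le r$ contribute at most $C2^{(1-2\nu)r}V$, which is again of this order. Substituting $V\asymp2^{-r}(r+1)^{d-1}$ finishes the proof. ∎

### A.2 Lemma 3

*Step 1. One frequency block.* Suppose that $\hat g$ is supported in $\prod_i[-2^{h_i+1},2^{h_i+1}]$. We claim that
$$
\sum_R2^{p|(j(R)-h)_+|}\|g_R\|_\infty^2\le C2^{|h|}\|g\|_2^2. \tag{7}
$$
The norm $\|g_R\|_\infty$ is equivalent to the Euclidean norm of the node values of $g_R$. Thus (7) bounds a tensor product of Hilbert space operators, and it suffices to take $d=1$. We use $\|g^{(r)}\|_2\le2^{r(h+1)}\|g\|_2$ and
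$$
\sup_I|g|^2\le2|I|^{-1}\int_I|g|^2+2|I|\int_I|g'|^2. \tag{8}
$$

For levels $j\le h$, bound $\|g_I\|_\infty$ by the values of $g$ at the nodes of $I$ and of its parent. Each node is used at most three times, and all of them lie in $(2^{-h}/2p)\mathbb Z$. By (8), these levels contribute at most $C2^h\|g\|_2^2$.

For $j>h$, the interpolation error bound gives $\|g_I\|_\infty\le C2^{-pj}\sup|g^{(p)}|$, with the supremum over the parent of $I$. By (8) for $g^{(p)}$, level $j$ contributes at most $C2^h2^{-(p-1)(j-h)}\|g\|_2^2$. Summing over $j$ proves (7).

*Step 2. Part (i).* Extend $f$ to $\mathbb R^d$ with the same RKHS norm, so that $\|f\|^2$ is a constant multiple of $\int|\hat f|^2/\rho$. Write $f=\sum_hf^h$, where $f^h$ keeps the frequencies with $2^{h_i}\le1+|\omega_i|<2^{h_i+1}$. Assumption 1 gives $\|f\|^2\asymp\sum_h2^{|h|}\sigma_h^{-2}\|f^h\|_2^2$. By Cauchy–Schwarz,
$$
a_R^2\le\sum_h2^{p|(j(R)-h)_+|}\sigma_h^{-2}\|f_R^h\|_\infty^2.
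$$
Sum over $R$ and apply (7).

*Step 3. Part (ii).* Write $j'=j+r$ and $h=j'+r'$, with $r\in\mathbb N_0^d$ and $r'\in\mathbb Z^d$. Translation by $r+r'$ multiplies the volume of $J$ by at most $2^{-|r|-|r'_+|+|r'_-|}$, and $\operatorname{vol}J\le2^d$. By (3) and Assumption 2, the sum is at most
$$
C\varphi(\operatorname{vol}J)^2\sum_{r,r'}2^{-(p-2b)|r'_-|}\,2^{-2a(|r|+|r'_+|)}\le C\varphi(\operatorname{vol}J)^2.\qquad∎
$$

### A.3 Lemma 4

Put $e(\xi)=\prod_i\min\{|\xi_i|,|\xi_i|^{-1}\}$ and $\xi^j=(2^{-j_i}\omega_i)_i$. The terms of shape $j$ have a Fourier transform bounded by $C2^{-|j|}e(\xi^j)^K|m_j(\xi^j)|$, where $m_j(\xi)=\sum_hc_{j,h}\exp(-\mathrm i\,h\cdot\xi)$.

We have $\sum_je(\xi^j)\le4^d$, and iterating Assumption 1 gives $1/\rho(\omega)\le C2^{|j|}\sigma_j^{-2}e(\xi^j)^{-2b}$. By Cauchy–Schwarz and a change of variables, the squared norm is at most
$$
C\sum_j\sigma_j^{-2}\int e(\xi)^{2K-1-2b}|m_j(\xi)|^2\,d\xi.
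$$
The exponent is at least 2. Parseval's identity on each period cell bounds the integral by $C\sum_hc_{j,h}^2$. ∎

## Appendix B: Lower Bound in Theorem 1

Let $\chi\ge0$ be a smooth bump supported in $(0,1)$ with maximum 1. For $\theta\in\mathbb R^{L\times m}$, put
$$
f_\theta(t,y)=\frac{m^{-\nu}}L\sum_{l=1}^L\sum_{i=0}^{m-1}\theta_{l,i}\chi(my_l-i).
$$
The inner sum has squared Sobolev norm of order $s$ at most $Cm^{2s-1}|\theta_l|^2$. This holds for integer $s$ by disjointness of the supports, and then for $s=\nu+1/2$ by interpolation. Hence $\|f_\theta\|^2\le C|\theta|^2/L$ by (2). The regret is a sum of $L$ nonnegative contributions. By scaling, it suffices to use objectives of norm at most $C$.

*The term $N^{-\nu}$.* Take $m=2N+2$ and $\theta_l=\mathbf e_{z_l}$, with independent uniform $z_l$. Fix $l$ and run the algorithm with the $l$th bump removed. Its queries and recommendation miss cell $z_l$ with probability at least $1/2$. On that event the true run is the same, and component $l$ contributes $m^{-\nu}/L$. Summing over $l$ gives expected regret at least $m^{-\nu}/2$.

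*The second term.* Take $m=\lceil C_1(N/L)\log(eN/L)\rceil$ and $A=6\sqrt{\log m}$. Choose $C_1$ so large that $m\ge16$ and $A^2N/(2Lm)\le1/16$. Let
$$
\sqrt m\,\theta_l=\xi_l+A\,O_l\,\mathbf e_{z_l},
$$
with independent standard Gaussian vectors $\xi_l$, fair bits $O_l$ and uniform $z_l$.

Each evaluation is a linear measurement of $\sqrt m\,\theta$. Orthonormalize the measurement vectors as they arrive, omitting dependent ones, to obtain $b_1,b_2,\dots$. Given $(O,z)$ and the past, each new measurement is Gaussian with variance 1. Put $N_l=\sum_{n,i}(b_n)_{l,i}^2$. Then $\sum_lN_l\le N$, and so $\sum_l\mathbb E[N_l\mid O_l=0]\le2N$.

Fix $l$, and reveal the other bits and locations. Consider the Kullback–Leibler divergence of the law of the run under $O_l=0$ from its law under $O_l=1$, $z_l=i$. By the chain rule, its average over $i$ is $A^2\,\mathbb E[N_l\mid O_l=0]/(2m)$. Pinsker's and Jensen's inequalities give
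$$
\frac1L\sum_l\mathbb P(\hat y_l\in\text{cell }z_l\mid O_l=1)\le\frac1m+\sqrt{\frac{A^2N}{2Lm}}\le\frac5{16}.
$$
Also, $\mathbb P(\|\xi_l\|_\infty>A/3)\le2/m\le1/8$. If $O_l=1$ and neither of these events occurs, component $l$ contributes at least $Am^{-\nu-1/2}/(3L)$. The expected regret is thus at least $Am^{-\nu-1/2}/12$, which has the required order.

It remains to bound the norm. We have $\mathbb E\|f_\theta\|^2\le C$, and $r_N\le2\|f_\theta\|_\infty$ has root mean square at most $CAm^{-\nu-1/2}$. By Markov's inequality and Cauchy–Schwarz, discarding the event $\{\|f_\theta\|>C_2\}$ loses at most half of the lower bound when $C_2$ is large. ∎

## Appendix C: Proofs for Section 4

### C.1 Lemma 6

(i) Truncate each $g_l$ in (2) at $|j|\le r$. This rule has rank $O(L2^r(r+1)^q)$ and, by (4) and (5), error $O(2^{-\nu r}(r+1)^{q/2})$. Together with $w_m\le1$, this gives $w_m(\mathcal X)\le Cn^\nu W_nm^{-\nu}$ for $m\le n$. Apply Lemma 1.

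(ii) By Lemma 1, it suffices to approximate the unit ball on $\mathcal Y$ with rank $Cm$ and error $Cm^{-\nu}$, for each $m\le N$. With $z_l=(t_2,\dots,t_q,y_l)$, write
$$
f(x)=f(t_1,0)+L^{-1/2}\sum_l\big[g_l(t_1,z_l)-g_l(t_1,0)\big].
$$
The first term lies in the unit ball of the RKHS of $\kappa$, so it has such an approximation.

For the brackets, let $\|g\|_{\mathcal H}\le1$. For a shape $j$, put $u=\min\{\ell,\max_{i\ge2}j_i\}$. For $z\in[0,2^{-\ell})^q$,
$$
|\Delta_jg(t_1,z)-\Delta_jg(t_1,0)|\le C\theta_j,\qquad \theta_j=2^{-\nu|j|+u-\ell}.
$$
Indeed, $\|\Delta_jg\|_\infty\le C2^{-\nu|j|}$. If $u<\ell$, then $\Delta_jg(t_1,\cdot)$ is moreover a polynomial of bounded degree on $[0,2^{-u})^q$, so its gradient there is at most $C2^{u-\nu|j|}$.

At most $n_j=2^{|j|-u}$ boxes of shape $j$ meet $[0,1]\times[0,2^{-\ell})^q$, and
$$
n_j^\nu\theta_j=2^{-\nu u-(\ell-u)}\le2^{-\min\{\nu,1\}\ell}\le N^{-c}.
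$$
Keep the shapes with $\theta_j\ge m^{-\nu}(\log N)^{-q-1}$. They have $|j|=O(\log N)$ and total rank at most $mN^{-c/\nu}(\log N)^C$. The other shapes contribute at most
$$
C\sum_j\min\{2^{-\nu|j|},\,m^{-\nu}(\log N)^{-q-1}\}\le Cm^{-\nu}.
$$
Apply this rule to every $g_l$. The error is at most $Cm^{-\nu}L^{-1/2}\sum_l\|g_l\|_{\mathcal H}\le Cm^{-\nu}$. The total rank is at most $m$ if $\gamma_0$ is small and $N$ is large. ∎

### C.2 Lemma 7

Let $\mathcal W$ consist of the wavelets $\psi_{j,h}$ supported in $[0,1/3]^{q+1}$ with $|j|=r$ and $j_{q+1}\ge r/2$. For $r$ above a constant, $|\mathcal W|\asymp2^rr^q$. Take the least such $r$ with $L|\mathcal W|\ge C_0n$, where $C_0$ is large. Then $2^{-\nu r}r^{q/2}\asymp W_n$.

Let $\Phi_l(t,z)\in\mathbb R^{L|\mathcal W|}$ list the values of these wavelets in block $l$, with zeros elsewhere. A coefficient vector $\theta$ defines $g_l=2^{-\nu r}\langle\theta,\Phi_l\rangle$, and Lemma 4 gives $\sum_l\|g_l\|_{\mathcal H}^2\le C|\theta|^2$. Let $Q$ be the orthogonal projection onto the vectors for which the function (2) vanishes at the queries. Its kernel has dimension at most $n$.

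Orthogonality of the wavelets gives $\sum_l\int\Phi_l\Phi_l^\top=2^{-r}\mathrm{Id}$. For uniform $(l,t,z)$, therefore,
$$
\mathbb E|\Phi_l|^2\asymp r^q,\qquad |\Phi_l|^2\le Cr^q,\qquad \mathbb E|(\mathrm{Id}-Q)\Phi_l|^2\le C_0^{-1}\,\mathbb E|\Phi_l|^2, \tag{9}
$$
where the constants in the first two relations do not depend on $C_0$.

(i) By (1), $s_n(t,y)^2\ge c2^{-2\nu r}L^{-1}|\sum_lQ\Phi_l(t,y_l)|^2$. Integrate over $\mathcal X$. The cross terms vanish because $\int\psi=0$, and (9) gives $\int s_n^2\ge cW_n^2$.

(ii) Realize the prior through $L$ independent components. Conditioning on the queries gives $Z_{n+1}=L^{-1/2}\sum_lZ^l(t,y_l)$ in law, with centered Gaussian processes $Z^l$. As in (1), the standard deviation of $Z^l(t,z)-Z^l(t,z')$ is the largest value of $g_l(t,z)-g_l(t,z')$ over unit-norm tuples for which (2) vanishes at the queries. It is thus at least
$$
c2^{-\nu r}|Q(\Phi_l(t,z)-\Phi_l(t,z'))|.
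$$

Call $(l,t,z)$ *good* if $|\Phi_l|^2\ge c_1r^q$ and $|(\mathrm{Id}-Q)\Phi_l|^2\le c_1r^q/16$. By (9), for small $c_1$ and then large $C_0$, the good set has probability at least a constant. Hence there is $t\in[0,1/3]^q$ such that, for $cL$ indices $l$, the good values of $z$ have measure at least $c$.

For each such $l$, choose $c2^{r/2}\ge n^{1/4}$ good values so far apart that their vectors $\Phi_l$ have disjoint supports. Their images under $Q$ are at least $(\sqrt2-1/2)(c_1r^q)^{1/2}$ apart. The corresponding increments of $Z^l$ therefore have standard deviation at least $cW_n$.

Sudakov's inequality [20] states that $M$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log M}$. So $\mathbb E\max_zZ^l(t,z)\ge cW_n\sqrt{\log n}$ for these $l$, and this expectation is nonnegative for the others. For fixed $t$, the maximum over $y$ separates into $L$ maxima. Adding them proves (ii). ∎

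### C.3 Lemma 8

Write $W=W_n$ and $\beta=\beta_n$. The canonical metric of $k_{q,L}$ is Hölder continuous, uniformly in $L$. The Gaussian envelope of [1, Lemma 3], with grid resolution a large power of $n$, shows that with probability at least $1-1/n$,
$$
|Z_i(x)|\le C\beta\big(s_{i-1}(x)+n^{-2\nu}\big)\qquad(i\le n+1,\ x\in\mathcal X). \tag{10}
$$
Here $n^{-2\nu}=o(W)$. On this event, (1) gives
$$
G_i\le f_0+C\beta(s_{i-1}+n^{-2\nu}),\qquad H_i\le f_0+2\overline Bs_{i-1}. \tag{11}
$$
The second bound holds surely. We first show that
$$
\mathbb P\big(\max_{\mathcal P}s_n>C\sqrt L\,W\big)\le2/n. \tag{12}
$$

*Step 1. Proof of (12) for GP-CTS.* Let $z_i$ maximize $s_{i-1}$ on $\mathcal P$. With conditional probability at least a constant, $vZ_i(z_i)\ge\overline Bs_{i-1}(z_i)$. In that case $H_i(z_i)\ge(\overline B/2)\max_{\mathcal P}s_n$, and (11) gives $s_{i-1}(x_i)\ge\max_{\mathcal P}s_n/4$. By Lemma 2, this happens in $cn$ rounds except with probability $e^{-cn}$. Lemma 6(i) then gives $\max_{\mathcal P}s_n\le CW$.

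*Step 2. Proof of (12) for GP-TS.* Let $\lambda=C_1\beta W$ with $C_1$ large. On the event (10), Lemma 6(i) and (11) show that at most $n/16$ rounds $i\le n$ have $\max G_i>\lambda$. Call round $i$ *calm* if $\mathbb P(\max G_i>\lambda\mid\mathcal F_{i-1})\le1/4$. By Lemma 2, at least $n/2$ rounds are calm, except with probability $1/n+e^{-n/64}$.

Fix $z\in\mathcal P$, and put $\eta=1/(2+4\nu)$ and $\theta=C_2\sqrt L\,W$. Consider a calm round with $s_{i-1}(z)\ge\theta$, and decompose
$$
G_i=G^\perp+v\xi h,\qquad \xi=\frac{Z_i(z)}{s_{i-1}(z)},\qquad h=\frac{c_{i-1}(\cdot,z)}{s_{i-1}(z)}.
$$
Conditionally on the past, $\xi$ is standard normal and independent of $G^\perp$. Both functions $G^\perp\pm v\xi h$ have the law of $G_i$, and $G^\perp$ is their average. Hence $\mathbb P(\max G^\perp>\lambda\mid\mathcal F_{i-1})\le1/2$.

Call the round a *success* if $\max G^\perp\le\lambda$ and $\xi\ge\sqrt{\eta\log n}$. For large $n$, this has conditional probability at least $n^{-\eta}$. In a success,
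$$
\lambda+v\xi h(x_i)\ge G_i(x_i)\ge G_i(z)\ge(v\xi-B)s_{i-1}(z)\ge v\xi\theta/2.
$$
For large $C_2$ this forces $h(x_i)\ge W$. The posterior update then gives
$$
s_i(z)^2=s_{i-1}(z)^2\Big(1-\frac{h(x_i)^2}{s_{i-1}(x_i)^2}\Big)\le s_{i-1}(z)^2\exp\Big(-\frac{W^2}{s_{i-1}(x_i)^2}\Big).
$$

Suppose that $n/2$ rounds are calm and that $s_n(z)\ge\theta$. By Lemma 2, there are at least $n^{1-\eta}/4$ successes, except with probability $\exp(-n^{1-\eta}/16)$. By Lemma 6(i), half of them have $s_{i-1}(x_i)\le Cn^{\nu\eta}W$. Then
$$
s_n(z)^2\le\exp(-cn^{1-\eta-2\nu\eta})=\exp(-c\sqrt n)<\theta^2,
$$
a contradiction.

Take a union bound over a $W$-net of $\mathcal P$ in the canonical metric. It has at most $\exp(CL\log n)$ points, and $L\log n=o(n^{1-\eta})$. Since $s_n$ is 1-Lipschitz in that metric, (12) follows.

*Step 3. Overshoot.* The maximum of a centered Gaussian process with variances at most $\sigma^2$ falls more than $u$ below its mean with probability at most $e^{-u^2/(2\sigma^2)}$ [20]. Combine this with Lemma 7(ii) and (12). With probability at least $1-n^{-c_0}$, the envelope (10) holds and some $z\in\mathcal P$ satisfies
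$$
Z_{n+1}(z)\ge c\beta W,\qquad s_n(z)\le C\sqrt L\,W=o(\beta W).
$$
For GP-TS, this gives $G_{n+1}(x_{n+1})\ge G_{n+1}(z)\ge c\beta W$. For GP-CTS, the cap is active at $z$, and (10) gives $s_n(z)\ge cW$. Thus $H_{n+1}(x_{n+1})\ge H_{n+1}(z)\ge\overline Bs_n(z)/2\ge cW$. In both cases, (11) at $x_{n+1}$ yields (6). ∎

## Appendix D: Proof of Lemma 9

Fix $x$ and put $\mathcal E=\{|u|>\tau\}$. We reconstruct $u(x)$ from values at random points, chosen so that few of them fall in $\mathcal E$.

*Step 1. Random interpolation.* Let $I_i^h$ be the dyadic interval of level $h$ containing $x_i$, and let $A_i^h=I_i^h\setminus I_i^{h+1}$. For fixed $i$, the intervals $A_i^h$ are disjoint. Divide $A_i^h$ into $2p$ equal parts and draw an independent uniform point from every second part.

Let $\Pi_i^h$ interpolate at these $p$ points and evaluate the resulting polynomial at $x_i$. The points are separated, so the weights are bounded by a constant. Put $\Pi_i^{-1}=0$ and
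$$
D_j=\bigotimes_i(\Pi_i^{j_i}-\Pi_i^{j_i-1}),\qquad j\in\{0,\dots,n\}^d.
$$
These functionals sum to $\bigotimes_i\Pi_i^n$, which returns $f_R(x)$ whenever all entries of $j(R)$ are at most $n$. By (4),
$$
\Big|u(x)-\sum_jD_ju\Big|\le CeE_n.
$$

*Step 2. The bad shapes have small volume.* Call $j$ *bad* if one of the at most $(2p)^d$ points used by $D_j$ lies in $\mathcal E$. Each such point is uniform on a set of volume at least $c2^{-|j|}$ inside a box $\prod_iA_i^{h_i}$ with $j-h\in\{0,1\}^d$. These boxes are disjoint for different $h$. The set $J$ of bad shapes therefore satisfies $\mathbb E\operatorname{vol}J\le C\operatorname{vol}\mathcal E$. Fix a realization with $\operatorname{vol}J\le C\operatorname{vol}\mathcal E$. The shapes that are not bad contribute at most $Cn^d\tau$ in total.

*Step 3. The contribution of the bad shapes.* If $j(R)_i<j_i$, then $f_R$ is a polynomial of degree less than $p$ in the $i$th variable on $I_i^{j_i-1}$, so $D_jf_R=0$. Hence
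$$
|D_ju|\le C\sum_y\ \sum_{R\in\mathcal R:\ y\in R,\ j(R)\ge j}S_{j(R)}a_R,
$$
where $y$ ranges over the points used by $D_j$.

A given box $R$ appears here for at most $2^d$ shapes $j$. To see this, consider its $i$th side. If the side does not contain $x_i$, it lies in a single $A_i^h$, and $j_i\in\{h,h+1\}$. If it contains $x_i$, it meets $A_i^h$ only for $h\ge j(R)_i$, and $h\le j_i\le j(R)_i$ forces $j_i=j(R)_i$.

Cauchy–Schwarz, Lemma 3(ii) and (3) now give
$$
\sum_{j\in J}|D_ju|\le Ce\Big(\sum_{j\in J}\sum_{j'\ge j}S_{j'}^2\Big)^{1/2}\le Ce\,\varphi(\operatorname{vol}\mathcal E).
$$
Adding the three contributions proves the lemma. ∎
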